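# Learning smooth probability functions from Bernoulli tests at all confidence levels at once

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the estimation of an $L$-Lipschitz probability function $\pi$ from $t$ Bernoulli tests. Rolland et al. (2019) gave a linear-time posterior with point-wise squared error $\mathcal O(t^{-2/(d+2)})$ for uniformly distributed tests. We give a linear-time algorithm that satisfies a Hoeffding inequality for every placement of the tests: for all $\delta>0$, it overestimates $\pi(x)$ by more than $\delta+t^{-1/2}$ with probability at most $\exp(-2\sum_i(\delta-2L\|x-x_i\|)_+^2)$, and likewise for underestimation. Neither factor 2 can be improved. We also determine the exact trade-off between point-wise and uniform accuracy. Any method with the optimal point-wise rate has asymptotic sup-norm risk at least $2^{d/(d+2)}$ times the minimax risk, and ours attains this constant. The inequality extends to arbitrary linear contextual features.

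## 1. Introduction

Many learning tasks require estimating a success probability that varies smoothly over a feature space. The same estimate often serves several purposes. It should be accurate on average at a given point, it should rarely be far off, and it should be reliable at all points together.

Rolland et al. (2019) addressed the first requirement with the Smooth Beta Process (SBP), which updates a Beta distribution using the tests within a fixed radius of the query. Their main theorem bounds the point-wise mean squared error by $\mathcal O(L^{2d/(d+2)}t^{-2/(d+2)})$ for uniformly distributed tests. The worst-case power of $t$ cannot be improved (Stone, 1980). However, rarer errors call for larger radii, so the radius of SBP is not suited to the other two requirements.

Known adaptation techniques meet all three requirements up to constant factors. This paper determines exactly how well they can be met together, and gives an algorithm that does so at the computational cost of SBP.

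### 1.1 Model and challenge

We observe independent outcomes $s_i\sim\mathrm{Bernoulli}(\pi(x_i))$, $i=1,\dots,t$, where $\pi:\mathcal X\to[0,1]$ and $\mathcal X\subset\mathbb R^d$.

**Assumption 1.** For a norm $\|\cdot\|$ and a known $L>0$, we have $|\pi(x)-\pi(y)|\le L\|x-y\|$ on $\mathcal X$.

For a query $x$, we write $r_i=L\|x-x_i\|$. The test points are arbitrary and deterministic unless we specify the *uniform design*, in which they are i.i.d. uniform on $\mathcal X=[0,1]^d$.

If the tolerated error $\delta$ is fixed in advance, one can average the outcomes with weights $(\delta-r_i)_+$. Hoeffding's inequality bounds each tail at $\delta$ by $\exp(-2\sum_i(\delta-r_i)_+^2)$. The challenge is that this estimator depends on $\delta$. The usual remedy intersects the confidence intervals obtained for many values of $\delta$. This doubles the error, which leaves the exponent $\frac12\sum_i(\delta-2r_i)_+^2$, and it requires a union bound.

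**Dynamic setting.** As in Rolland et al. (2019), we also allow known contextual features, with $\Pr(s_i=1)=A_i\pi(x_i)+B_i$ and $B_i,\,A_i+B_i\in[0,1]$.

### 1.2 Contributions

1. We give an $\mathcal O(t)$ algorithm whose exponent is four times the one just described, with no prefactor, for every design and every $\delta$ (Theorem 1). It recovers the guarantee of SBP and improves its rate where $\pi(x)$ is near 0 or 1 (Corollary 1).
2. We find the exact asymptotic frontier between point-wise and sup-norm risk in every dimension (Theorem 2). It shows that the constants of Theorem 1 are optimal.
3. We cover all linear contexts, without the restriction $A_i+B_i=1$ (Theorem 3), and all monotone contexts (Theorem 4).

**Roadmap.** Section 3 treats the static setting, first for two candidate values and then for all of them. Section 4 adds contexts. All proofs are in Appendix A.

## 2. Related Work

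**Beta processes.** Goetschalckx et al. (2011) introduced kernel-based sharing between Beta distributions. Rolland et al. (2019) proved convergence for a shrinking kernel, in expectation and under the uniform design.

**One confidence level or many.** At a prescribed level, affine estimators are nearly minimax (Donoho, 1994; Juditsky and Nemirovski, 2009). Korostelev (1996) found exact Gaussian large-deviation exponents for a prescribed error. Dependence on the level can be removed, at the cost of constants, by binary search over tests (Donoho and Liu, 1991) or by intersecting intervals (Devroye et al., 2016). Ma et al. (2024) determine minimax quantiles up to constants in several nonparametric problems.

**Uniform error.** Korostelev (1993) obtained the exact sup-norm constant in univariate Gaussian regression, and Gaïffas (2007) treated random designs. These results place no constraint on the point-wise risk. Schmidt-Hieber and Zamolodtchikov (2024) showed that univariate Lipschitz least squares attains the optimal $L_2$ and sup-norm rates together. Multivariate sup-norm rates for least squares appear in arXiv:2612.09358. Both works concern rates rather than exact constants. Cai et al. (2007) study a trade-off between point-wise and integrated risk. To our knowledge, the inequality of Theorem 1 and the frontier of Theorem 2 are new, even for $d=1$.

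**Tools we borrow.** Building estimators from pairwise comparisons goes back to Le Cam (1973) and Birgé (2006). Lemma 1 is a version of the maximal inequality for demimartingales (Newman and Wright, 1982; see also Ming et al., 2026). We use it in place of the entropy term that such constructions usually incur. Our lower bounds use the cones of Korostelev (1993) and the averaged likelihood ratios of sup-norm testing (Lepski and Tsybakov, 2000).

## 3. Inference for the static setting

### 3.1 Two candidate values: a least squares approach

Let $0\le a<b\le1$. If $\pi(x)\le a$, then $\pi(x_i)\le a+r_i$. If $\pi(x)\ge b$, then $\pi(x_i)\ge b-r_i$. Only tests with $2r_i<b-a$ are guaranteed to separate the two cases. On these tests, we fit the outcomes by least squares along the segment joining the profiles $(a+r_i)_i$ and $(b-r_i)_i$. The fitted value at $x$ is

$$
T(a,b)=\operatorname{clip}_{[a,b]}\left(a+\frac{\sum_iK_i\,(s_i-a-r_i)}{\sum_iK_i^2}\right),\qquad K_i=\Big(1-\frac{2r_i}{b-a}\Big)_+, \tag{1}
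$$

where $\operatorname{clip}_I$ is the projection onto $I$. We set $T(a,b)=(a+b)/2$ if $a=b$ or if all $K_i$ vanish.

### 3.2 Leveraging smoothness at all scales

Each pair $(a,b)$ comes with its own radius $(b-a)/(2L)$. We combine all pairs by a min-max rule.

> **Algorithm 1: Min-Max Beta Process (MMBP)**
>
> **Input:** tests $(x_i,s_i)_{i\le t}$, query $x$, constant $L$.
>
> **Output:** estimate $\hat\pi(x)$ and posterior $\tilde\pi(x)$.
>
> 1. Set $N=\lceil\sqrt t\,\rceil$ and $G=\{0,1/N,\dots,1\}$.
> 2. Compute $\hat\pi(x)=\min_{a\in G}\ \max_{b\in G,\,b\ge a}T(a,b)$.
> 3. With $n=(t/L^d)^{2/(d+2)}$, let $\tilde\pi(x)\sim\mathrm{Beta}\big(1+n\hat\pi(x),\,1+n(1-\hat\pi(x))\big)$.

The estimate is the mode of the posterior. As with SBP, this posterior does not come from an exact Bayesian update.

**Theorem 1.** *Under Assumption 1, for all test points, all $x$ and all $\delta>0$,*

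$$
\Pr\big(\hat\pi(x)-\pi(x)>\delta+t^{-1/2}\big)\le\exp\Big(-2\sum_{i=1}^t(\delta-2r_i)_+^2\Big). \tag{2}
$$

*The same bound holds for $\pi(x)-\hat\pi(x)$. MMBP runs in time $\mathcal O(t)$.*

**Remark 1.** If every test is performed at $x$, then $\hat\pi(x)$ is the sample mean and the right side of (2) is Hoeffding's bound. In general the right side is known, so it gives confidence intervals at all levels around a single center. The proof uses only $|\pi(x_i)-\pi(x)|\le r_i$, so it applies to any metric space and any known modulus of continuity.

In the loss used for SBP, we obtain the following.

**Corollary 1.** *Assume the uniform design and $1\le L^d\le t$. With $v=\pi(x)(1-\pi(x))$,*

$$
\mathbb E\big(\tilde\pi(x)-\pi(x)\big)^2\le C\Big(\frac{L^dv}{t}\Big)^{\frac2{d+2}}+C\lambda_t\Big(\frac{L^d}{t}\Big)^{\frac2{d+1}}.
$$

*Here $C$ depends only on $d$ and the norm, $\lambda_t=1$ for $d\ge2$, and $\lambda_t=\log\log(16t)$ for $d=1$.*

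**Remark 2.** For fixed $L$ this is the rate of SBP in the worst case, and it is faster as $v\to0$. Such gains are known in density estimation (Patschkowski and Rohde, 2016). MMBP obtains them without estimating $v$. The worst-case bound for all $L>0$ is part of Theorem 3.

### 3.3 The exact price of point-wise accuracy

Assume the uniform design, with $d$ and $L$ fixed. Suppose the norm is invariant under sign changes of the coordinates, as every $\ell_p$ norm is, and let $\omega$ be the volume of its unit ball. For an estimator $f$, define

$$
R_{\rm pt}(f)=\sup_\pi\sup_x\mathbb E|f(x)-\pi(x)|,\qquad R_\infty(f)=\sup_\pi\mathbb E\|f-\pi\|_\infty,
$$

where $\pi$ ranges over the functions satisfying Assumption 1. Let

$$
\rho_t=\left(\frac{(d+1)(2L)^d\log t}{8\omega t}\right)^{\frac1{d+2}},\qquad\kappa=2^{\frac d{d+2}}.
$$

Divide the cube into equal cells, $\lceil t^{1/(d+2)}\rceil$ per side. At a cell center $z$, let $\bar\pi(z)$ be the average of the $s_i$ with weights $(\rho_t-L\|z-x_i\|)_+$, or $1/2$ if all weights vanish. For $\alpha\ge0$ and $x$ in the cell of $z$, set

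$$
f_\alpha(x)=\operatorname{clip}_{[\hat\pi(z)-\alpha\rho_t,\ \hat\pi(z)+\alpha\rho_t]}\,\bar\pi(z).
$$

Thus $f_0$ is MMBP evaluated at the cell centers. Each $f_\alpha$ costs $\mathcal O(t)$ per query.

**Theorem 2.** *As $t\to\infty$:*

*(i) Every sequence of estimators satisfies*

$$R_\infty\ge(1-o(1))\rho_t\qquad\text{and}\qquad R_{\rm pt}+R_\infty\ge(\kappa-o(1))\rho_t.$$

*(ii) For every $\alpha\ge0$,*

$$R_{\rm pt}(f_\alpha)\le\alpha\rho_t+\mathcal O\big(t^{-\frac1{d+2}}\big)\qquad\text{and}\qquad R_\infty(f_\alpha)\le\big(\max\{1,\kappa-\alpha\}+o(1)\big)\rho_t.$$

**Remark 3.** The unconstrained minimax sup-norm risk is therefore $(1+o(1))\rho_t$. This part adapts Korostelev (1993) to Bernoulli tests on the cube, where the edges determine the constant for $d\ge3$. The new phenomenon is the factor $\kappa$. If a posterior satisfies the conclusion of the main theorem of Rolland et al. (2019) uniformly in $\pi$, its mean has $R_{\rm pt}=o(\rho_t)$, and hence $R_\infty\ge(\kappa-o(1))\rho_t$. The estimator $f_0$ attains this bound.

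**Remark 4.** Suppose that, in dimension $d$, some estimator satisfies both bounds of Theorem 1 with right side $C\exp(-c\sum_i(\delta-kr_i)_+^2)$, for positive constants $C,c,k$. We show in Appendix A.5 that

$$c\le2(k/2)^d. \tag{3}$$

The pair $(c,k)=(2,2)$ gives equality for every $d$. Neither constant can be improved with the other fixed, and no $k<2$ works in all dimensions, however small $c>0$ is.

## 4. Inference for the dynamic setting

### 4.1 Linear contexts

Let $p_i(u)=A_iu+B_i$. Tests with $A_i=0$ carry no information and are omitted from all sums. For the others, define

$$
y_i=\frac{s_i-B_i}{A_i},\qquad J_i=\frac{A_i^2}{\max_{u\in[0,1]}p_i(u)(1-p_i(u))}.
$$

Then $\mathbb Ey_i=\pi(x_i)$, and $J_i$ is the smallest Fisher information of test $i$. In Algorithm 1, replace (1) by

$$
T(a,b)=\operatorname{clip}_{[a,b]}\left(a+\frac{\sum_iJ_iK_i\,(y_i-a-r_i)}{\sum_iJ_iK_i^2}\right), \tag{4}
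$$

with the same conventions.

**Theorem 3.** *Under Assumption 1, for all test points, contexts, $x$ and $\delta>0$,*

$$
\Pr\big(\hat\pi(x)-\pi(x)>\delta+t^{-1/2}\big)\le\exp\Big(-\frac12\sum_iJ_i(\delta-2r_i)_+^2\Big),
$$

*and likewise for $\pi(x)-\hat\pi(x)$. The running time is $\mathcal O(t)$. Under the uniform design with deterministic contexts and $J=\sum_iJ_i>0$,*

$$
\sup_x\mathbb E(\hat\pi(x)-\pi(x))^2\le C\big((L^d/J)^{\frac2{d+2}}+1/J\big), \tag{5}
$$

*where $C$ depends only on $d$ and the norm.*

**Remark 5.** Theorem 1 is the case $A_i=1$, $B_i=0$, $J_i=4$. If $A_i+B_i=1$, then $J_i\ge1-B_i$, so (5) contains the rate $((1-B)t)^{-2/(d+2)}$ of Rolland et al. (2019). If the coefficients are random and independent across tests, with known means $A_i,B_i$, the law of the outcomes is unchanged. Such noise therefore does not affect the bound.

### 4.2 Monotone contexts

Now let $\Pr(s_i=1)=p_i(\pi(x_i))$ for known nondecreasing maps $p_i:[0,1]\to[0,1]$. A nonincreasing map is handled by flipping $s_i$. For $a<b$, let $I(a,b)$ be the set of tests with $2r_i<b-a$ and $p_i(a+r_i)<p_i(b-r_i)$. Define

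$$
\mathcal A(a,b)=\prod_{i\in I(a,b)}\operatorname{aff}\big(p_i(a+r_i),p_i(b-r_i)\big),\qquad\operatorname{aff}(p,q)=\sqrt{pq}+\sqrt{(1-p)(1-q)}.
$$

Set $T(a,b)=b$ if $(s_i)_{i\in I(a,b)}$ is more likely under the parameters $p_i(b-r_i)$ than under $p_i(a+r_i)$. Otherwise, or if $a=b$, set $T(a,b)=a$. Apply the min-max rule on any finite grid $G\subset[0,1]$. This takes time $\mathcal O(t|G|^2)$.

**Theorem 4.** *Let Assumption 1 hold and let $a<m$ be grid points. If $\pi(x)\le a$, then $\Pr(\hat\pi(x)\ge m)\le\mathcal A(a,m)$. If $\pi(x)\ge m$, then $\Pr(\hat\pi(x)\le a)\le\mathcal A(a,m)$.*

**Remark 6.** The functions $\min\{a+L\|\cdot-x\|,\frac{a+m}2\}$ and $\max\{m-L\|\cdot-x\|,\frac{a+m}2\}$ induce laws with Hellinger affinity $\mathcal A(a,m)$. By Le Cam's two-point inequality, every estimator errs by at least $(m-a)/2$ with probability at least $\mathcal A(a,m)^2/4$ under one of them. So Theorem 4 is tight up to factors of two in the error and in the exponent, for every design and all contexts.

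## 5. Conclusions

A min-max of local least squares fits satisfies Hoeffding's inequality with a Lipschitz correction, at all confidence levels and in linear time. Among methods with the optimal point-wise rate, it has the smallest possible sup-norm constant.

**Discussion and future work.** Like the optimally tuned SBP, our method needs $L$. The exact constant of the point-wise mean squared error is not determined here, and we have not evaluated the method empirically. Higher smoothness requires weights of both signs, to which Lemma 1 does not apply.

## A. Proofs

We write $\theta=\pi(x)$ and $\hat\theta=\hat\pi(x)$. The arguments of $T$ are always grid points.

### A.1 Two lemmas

**Lemma 1.** *Let $P,Q_1,\dots,Q_m$ be product measures on $\{0,1\}^t$ whose success probabilities are coordinate-wise nondecreasing in this order. Suppose $Q_k\ll P$, and let $Z_k=dQ_k/dP$. Then $P(\max_kZ_k\ge u)\le1/u$ for all $u>0$.*

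*Proof.* Delete the coordinates that are deterministic under $P$. Each $Z_k$ is then a nondecreasing function of the outcomes, so $E_k=\{\max_{j\le k}Z_j\ge u\}$ is an increasing event. Put $E_0=\emptyset$ and $Q_0=P$. Monotone coupling gives $Q_k(E_{k-1})\ge Q_{k-1}(E_{k-1})$. Since $Z_k\ge u$ on $E_k\setminus E_{k-1}$,

$$
uP(E_k\setminus E_{k-1})\le Q_k(E_k)-Q_k(E_{k-1})\le Q_k(E_k)-Q_{k-1}(E_{k-1}).
$$

Summing over $k$ gives $uP(E_m)\le1$. ∎

**Lemma 2.** *If $T(a,b)\in[a,b]$ for all $a\le b$, then every $c\in G$ satisfies*

$$\min_{a\le c}T(a,c)\le\hat\theta\le\max_{b\ge c}T(c,b).$$

*Proof.* For the upper bound, take $a=c$ in the definition of $\hat\theta$. For the lower bound, $\max_bT(a,b)$ is at least $T(a,c)$ if $a\le c$, and at least $a>c=T(c,c)$ otherwise. ∎

### A.2 Proof of Theorems 1 and 3

Let $V(D)=\sum_iJ_i(1-2r_i/D)_+^2$, which is nondecreasing in $D$. The next lemma allows any positive deterministic weights $J_i$ in (4).

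**Lemma 3.** *Let $a\ge\theta$ be a grid point and let $0<\delta\le D<D'\le\infty$. Suppose that $J_i\,p_i(u)(1-p_i(u))\le A_i^2$ for all $i$ and all $u\in[0,1]$ with $\theta-D'/2\le u\le a+D'$. Then*

$$
\Pr\big(\exists b:\ D<b-a\le D',\ T(a,b)>a+\delta\big)\le e^{-\delta^2V(D)/2}.
$$

*Proof.* We may assume $V(D)>0$. We may also assume $A_i>0$, because replacing $(s_i,A_i,B_i)$ by $(1-s_i,-A_i,1-B_i)$ changes neither $y_i$ nor the hypothesis. Put

$$\mu_i=\pi(x_i),\qquad\varepsilon_i=y_i-\mu_i,\qquad\varphi_i(\lambda)=\log\mathbb Ee^{\lambda\varepsilon_i}.$$

For $b$ in the stated range, write $K_i^b$ for the kernel in (1).

*Step 1: removing the bias.* If $T(a,b)>a+\delta$, the unclipped value also exceeds $a+\delta$. Since $\mu_i\le a+r_i$, this implies

$$
\sum_iJ_iK_i^b\varepsilon_i>\delta V(b-a). \tag{6}
$$

*Step 2: exponential moments.* Let $w=\delta K_i^b$. We claim that $\varphi_i(J_iw)\le J_iw^2/2$. This is trivial if $w=0$. Otherwise $2r_i<b-a\le D'$, so $\mu_i\ge\theta-D'/2$ and

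$$\mu_i+w\le a+r_i+(b-a)K_i^b=b-r_i.$$

The hypothesis therefore holds on $[\mu_i,\mu_i+w]$.

Under the exponential tilt by $\lambda\ge0$, the variable $y_i$ has mean $u=\mu_i+\varphi_i'(\lambda)$ and variance $\varphi_i''(\lambda)=p_i(u)(1-p_i(u))/A_i^2$. So $\varphi_i'$ starts at 0, is nondecreasing, and has slope at most $1/J_i$ until it reaches $w$. It cannot reach $w$ before $\lambda=J_iw$. Hence $\varphi_i'(\lambda)\le\lambda/J_i$ on $[0,J_iw]$, and integration proves the claim.

*Step 3: all radii at once.* Define

$$Z_b=\exp\sum_i\big(\delta J_iK_i^b\varepsilon_i-\varphi_i(\delta J_iK_i^b)\big).$$

This is the density of a product measure with respect to the true law. The tilts $\delta J_iK_i^b$ are nonnegative and nondecreasing in $b$, so Lemma 1 applies. On the event (6), Step 2 gives

$$\log Z_b\ge\delta^2V(b-a)-\tfrac12\delta^2V(b-a)\ge\tfrac12\delta^2V(D).$$

Lemma 1 concludes the proof. ∎

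**Tail bounds.** Let $a$ be the smallest grid point with $a\ge\theta$, and recall that $1/N\le t^{-1/2}$. If $\hat\theta>\theta+\delta+1/N$, Lemma 2 gives a $b$ with $T(a,b)>a+\delta$, and necessarily $b-a>\delta$. Apply Lemma 3 with $D=\delta$ and $D'=\infty$. Since $\delta^2V(\delta)=\sum_iJ_i(\delta-2r_i)_+^2$, this proves the upper tail bound.

For the lower tail, let $b$ be the largest grid point with $b\le\theta$. If $\hat\theta<\theta-\delta-1/N$, Lemma 2 gives an $a$ with $T(a,b)<b-\delta$. Since $K_i(b-a-2r_i)=(b-a)K_i^2$, the unclipped value in (4) also equals

$$b-\frac{\sum_iJ_iK_i(b-r_i-y_i)}{\sum_iJ_iK_i^2}.$$

Hence $1-T(a,b)$ is the statistic of the pair $(1-b,1-a)$ in the reflected problem. That problem has function $1-\pi$, contexts $(-A_i,A_i+B_i)$ and responses $1-y_i$. Applying Lemma 3 to it gives the same bound.

**Running time.** If $b-a=k/N$, then $K_i>0$ exactly when $\lfloor2Nr_i\rfloor<k$. In one pass, place the tests with $2r_i<1$ in $N$ buckets according to this integer. Then form the cumulative sums of $J_i$, $J_ir_i$, $J_ir_i^2$, $J_iy_i$ and $J_ir_iy_i$ over the buckets. Each $T(a,b)$ is computed from these five sums in constant time. The total cost is $\mathcal O(t+N^2)=\mathcal O(t)$.

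**Uniform design.** Here and in A.3, $c$ and $C$ denote positive constants depending only on $d$ and the norm. We use two elementary facts:

$$
\mathbb Ee^{-Y}\le e^{-\mathbb EY/3}\quad\text{if }0\le Y\le2,\qquad\quad\mathbb E(1-2r_i/D)_+^2\ge c\min\{1,(D/L)^d\}. \tag{7}
$$

The first follows from $e^{-y}\le1-y/3$ on $[0,2]$. The second follows by restricting to $r_i\le D/4$.

Since $p_i(1/2)\in[|A_i|/2,\,1-|A_i|/2]$, we have $J_i\le4$. For $\delta\le1$, averaging the tail bound over the independent $x_i$ and using (7) gives

$$
\Pr(|\hat\theta-\theta|>\delta+t^{-1/2})\le2e^{-cJ\delta^{d+2}/L^d}+2e^{-cJ\delta^2}.
$$

Integrating against $\delta\,d\delta$ and using $1/t\le4/J$ yields (5). ∎

### A.3 Proof of Corollary 1

Let $\delta\in[1/N,1]$ and $D_k=2^k\delta$. The intervals $(D_k,2D_k]$ with $k\ge0$ and $D_k<1$ cover $(\delta,1]$. There are at most $m=1+\log_2N$ of them.

The statistic (1) equals (4) for any common value of the weights $J_i$. Moreover, $u(1-u)\le v+3D_k$ whenever $|u-\theta|\le3D_k$. We may thus apply Lemma 3 on the $k$-th interval with $J_i=1/(v+3D_k)$, for both tails as above. By a union bound and (7),

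$$
\Pr(|\hat\theta-\theta|>2\delta)\le2\sum_k\exp\Big(-\frac{ct\delta^2D_k^d}{L^d(v+D_k)}\Big)\le2\sum_ke^{-2^{kd}z_1}+2\sum_ke^{-2^{k(d-1)}z_2}.
$$

Here $z_1=ct\delta^{d+2}/(2L^dv)$, read as $\infty$ if $v=0$, and $z_2=ct\delta^{d+1}/(2L^d)$.

We have $\min\{1,\sum_{k\ge0}e^{-2^kz}\}\le2e^{-z}$. For $d\ge2$ the probability is therefore at most $4e^{-z_1}+4e^{-z_2}$. For $d=1$ it is at most $4e^{-z_1}+2\min\{1,me^{-z_2}\}$. Integrating against $\delta\,d\delta$ gives the two terms of the corollary, with an extra factor $1+\log m\le C\lambda_t$ in the second term when $d=1$. The range $\delta<1/N$ contributes at most $C/t$, which is absorbed. This proves the bound for $\hat\theta$.

Finally, the moments of the Beta distribution give

$$
\mathbb E\big[(\tilde\pi(x)-\hat\theta)^2\mid\hat\theta\big]=\frac{(n-6)\hat\theta(1-\hat\theta)+2}{(n+2)(n+3)}\le\frac{v+|\hat\theta-\theta|}n+\frac2{n^2}\le\frac vn+(\hat\theta-\theta)^2+\frac3{n^2}.
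$$

Since $v/n\le(L^dv/t)^{2/(d+2)}$ and $n^{-2}\le(L^d/t)^{2/(d+1)}$, the bound extends to $\tilde\pi(x)$. ∎

### A.4 Proof of the upper bounds in Theorem 2

Write $\rho=\rho_t$ and $\ell=(\log t)/(d+2)$, so that $\rho=e^{-\ell+o(\ell)}$. For $h,k>0$, radial integration gives

$$
t\int_{\mathbb R^d}(h-kL\|y\|)_+^2\,dy=\frac{2\omega t\,h^{d+2}}{(d+1)(d+2)(kL)^d}=\frac{2^{d-2}}{k^d}\Big(\frac h\rho\Big)^{d+2}\ell. \tag{8}
$$

**Lemma 4.** *Fix $C,c,k>0$ and let $\tau=(2k^d/c)^{1/(d+2)}\rho$. Suppose that, at every cell center $z$ and for every $\lambda\ge1$, an estimator $f$ satisfies*

$$
\Pr\big(|f(z)-\pi(z)|>\lambda\tau+t^{-1/2}\mid x_1,\dots,x_t\big)\le C\exp\Big(-c\lambda^2\sum_i(\tau-kL\|z-x_i\|)_+^2\Big).
$$

*Then for each fixed $\lambda>1$, uniformly in $\pi$,*

$$
\Pr\big(\max_z|f(z)-\pi(z)|>\lambda\tau+t^{-1/2}\big)\le e^{-(\lambda^2-1)\ell/2+o(\ell)}.
$$

*Proof.* The function $(\tau-kL\|z-\cdot\|)_+$ is supported in $z+[-w,w]^d$ for some $w=\mathcal O(\rho)$. Say that $z$ has type $j$ if exactly $j$ of its coordinates are within $w$ of $\{0,1\}$. Since $wt^{1/(d+2)}$ is polylogarithmic in $t$, there are at most $e^{(d-j)\ell+o(\ell)}$ centers of type $j$.

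For such a center and large $t$, sign invariance shows that the cube carries at least a fraction $2^{-j}$ of the integral in (8). Thus

$$c\,t\,\mathbb E(\tau-kL\|z-x_1\|)_+^2\ge2^{d-1-j}\ell.$$

Each summand $Y$ in the exponent tends to zero uniformly, so $\mathbb Ee^{-Y}\le e^{-(1-o(1))\mathbb EY}$. The union bound over centers of type $j$ is therefore at most

$$\exp\big((d-j-\lambda^22^{d-1-j})\ell+o(\ell)\big).$$

Since $2^{d-1-j}\ge\max\{d-j,1/2\}$ for $j=0,\dots,d$, the lemma follows. ∎

By Theorem 1 and the inequality $(\lambda\tau-2r_i)_+\ge\lambda(\tau-2r_i)_+$, the lemma applies to $\hat\pi$ with $(c,k)=(2,2)$ and $\tau=\kappa\rho$.

It also applies to $\bar\pi$ with $(c,k)=(2,1)$ and $\tau=\rho$. Indeed, let $w_i=(\rho-r_i)_+$, and suppose these are not all zero, since otherwise the required bound is trivial. The event $|\bar\pi(z)-\pi(z)|>\lambda\rho$ implies

$$\Big|\sum_iw_i(s_i-\pi(x_i))\Big|>\sum_iw_i(\lambda\rho-r_i)\ge\lambda\sum_iw_i^2.$$

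By Hoeffding's inequality, this has probability at most $2\exp(-2\lambda^2\sum_iw_i^2)$.

At each center, $\min\{\bar\pi,\hat\pi+\alpha\rho\}\le f_\alpha\le\max\{\bar\pi,\hat\pi-\alpha\rho\}$. Hence

$$|f_\alpha-\pi|\le\max\{|\bar\pi-\pi|,\ |\hat\pi-\pi|-\alpha\rho\}.$$

For each fixed $\lambda>1$, the maximal error over the centers is thus at most $\max\{\lambda,\lambda\kappa-\alpha\}\rho+t^{-1/2}$ with probability $1-o(1)$. By the case $\lambda=2$, it exceeds $2\kappa\rho+t^{-1/2}$ with probability at most $e^{-3\ell/2+o(\ell)}=o(\rho)$. It never exceeds 1. Passing from the centers to all points adds $\mathcal O(t^{-1/(d+2)})=o(\rho)$. Taking expectations and then letting $\lambda\downarrow1$ proves the bound on $R_\infty$.

The bound on $R_{\rm pt}$ follows from $|f_\alpha(z)-\hat\pi(z)|\le\alpha\rho$, from (5), and from the size of the cells. ∎

### A.5 Proof of the lower bounds in Theorem 2

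Fix $\eta\in(0,1)$, and let $h$ be a constant multiple of $\rho$, chosen below. Place points $z_1,\dots,z_M$ on the segment $[\frac14,\frac34]\times\{0\}^{d-1}$ at mutual distances at least $2h/L$, with $M$ of order $1/h$. Then $\log M=\ell+o(\ell)$. Define

$$
g_k(y)=(h-L\|y-z_k\|)_+,\qquad\pi_\sigma=\tfrac12+\sum_k\sigma_kg_k,\qquad\sigma\in\{-1,1\}^M.
$$

The sets $\{g_k>0\}$ are disjoint balls. Each $\pi_\sigma$ is continuous and piecewise $L$-Lipschitz along every segment, so it satisfies Assumption 1 for large $t$. By sign invariance, the cube carries exactly a fraction $2^{1-d}$ of $\int g_k^2$ for large $t$. So (8) gives

$$
t\int_{[0,1]^d}g_k^2=\tfrac12(h/\rho)^{d+2}\ell. \tag{9}
$$

**The sum of the two risks.** Take $h=\eta\kappa\rho/2$, so that $(h/\rho)^{d+2}=\eta^{d+2}/4$. Let $\pi_+$ have all signs positive, and write $\mathbb E_+$ for expectation under it. Let $Z_k$ be the likelihood ratio, relative to $\pi_+$, of the function obtained by flipping the $k$-th sign. Put $\bar Z=M^{-1}\sum_kZ_k$.

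For any estimator $f$, let $W=(2h-\|f-\pi_+\|_\infty)_+\in[0,2h]$. The triangle inequality gives $|f(z_k)-(\frac12-h)|\ge W$ for every $k$. The $k$-th flipped function equals $\frac12-h$ at $z_k$, so $R_{\rm pt}\ge\mathbb E_+[Z_kW]$. Averaging over $k$,

$$
R_{\rm pt}\ge\mathbb E_+[\bar ZW]\ge2h-R_\infty-2h\,\mathbb E_+|\bar Z-1|. \tag{10}
$$

Choose $q\in(1,2]$ with $q\eta^{d+2}<1$. As $g\to0$,

$$
(\tfrac12-g)^q(\tfrac12+g)^{1-q}+(\tfrac12+g)^q(\tfrac12-g)^{1-q}=1+8q(q-1)g^2+\mathcal O(g^4).
$$

The pairs $(x_i,s_i)$ are i.i.d., so (9) gives $\mathbb E_+Z_k^q\le\exp\big(q(q-1)\eta^{d+2}\ell+o(\ell)\big)$.

Given the test points, the $Z_k$ depend on disjoint sets of outcomes, so they are independent with mean one. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_kX_k|^q\le2\sum_k\mathbb E|X_k|^q$ for independent centered $X_k$ and $1\le q\le2$. We apply it conditionally and use $|Z_k-1|^q\le Z_k^q+1$:

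$$
\mathbb E_+|\bar Z-1|^q\le2M^{-q}\sum_k(\mathbb E_+Z_k^q+1)\le e^{-(q-1)(1-q\eta^{d+2})\ell+o(\ell)}\to0.
$$

By (10), $R_{\rm pt}+R_\infty\ge(\eta\kappa-o(1))\rho$. Now let $\eta\uparrow1$.

**The sup-norm risk alone.** Take $h=\eta\rho$ and draw $\sigma$ uniformly. If $\|f-\pi_\sigma\|_\infty<h$, the signs of $f(z_k)-\frac12$ recover $\sigma$. Given the test points, the $M$ binary problems are independent. Recovery therefore has conditional probability at most $\prod_k(1-e_k)$, where $e_k$ is the Bayes error for $\sigma_k$.

Put $g_{ki}=g_k(x_i)$ and $S_k=\sum_ig_{ki}^2$, and let the $\xi_i$ be independent uniform signs. Then

$$
e_k=\tfrac12\,\mathbb E_\xi\min_\pm\prod_i(1\pm2g_{ki}\xi_i)=\tfrac12\prod_i(1-4g_{ki}^2)^{1/2}\ \mathbb E_\xi\exp\Big(-\Big|\sum_i\xi_i\operatorname{artanh}(2g_{ki})\Big|\Big).
$$

Since $g_{ki}\le h\to0$, the Jensen and Cauchy–Schwarz inequalities give, for large $t$,

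$$e_k\ge\tfrac12\exp\big(-(2+o(1))S_k-3\sqrt{S_k}\big).$$

By (9), $\mathbb ES_k=\eta^{d+2}\ell/2$ and $\operatorname{Var}S_k\le h^2\,\mathbb ES_k\to0$. By the Chebyshev and Markov inequalities, with probability $1-o(1)$ at least half of the indices satisfy $S_k\le\mathbb ES_k+1$. On that event,

$$\sum_ke_k\ge e^{(1-\eta^{d+2})\ell-o(\ell)}\to\infty.$$

The recovery probability tends to zero, so $R_\infty\ge(\eta-o(1))\rho$. Now let $\eta\uparrow1$. ∎

**Proof of (3).** Clip the estimator of Remark 4 to $[0,1]$ and evaluate it at the cell centers. Integrating its tail as in A.2, with constants now depending also on $C,c,k$, gives $R_{\rm pt}=\mathcal O(t^{-1/(d+2)})=o(\rho)$. Lemma 4 and the passage to expectations in A.4 give $R_\infty\le((2k^d/c)^{1/(d+2)}+o(1))\rho$. Theorem 2(i) then forces $2k^d/c\ge2^d$. ∎

### A.6 Proof of Theorem 4

Suppose $\theta\le a$. Let $P$ be the product measure with parameters $P_i=p_i(\min\{a+r_i,1\})$. These are at least the true success probabilities. For grid points $b\ge m$, put $Q_i^b=p_i(b-r_i)$ if $i\in I(a,b)$, and $Q_i^b=P_i$ otherwise. Then $Q_i^b\ge P_i$, and $Q_i^b$ is nondecreasing in $b$. Since $\operatorname{aff}(p,q)$ is nonincreasing in $q\ge p$, we have $\mathcal A(a,b)\le\mathcal A(a,m)$.

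Let $\Lambda_b$ be the likelihood ratio of $Q^b$ to $P$ over the coordinates in $I(a,b)$. Consider the set of outcomes with $s_i=0$ whenever $P_i=0$. It has probability one under both $P$ and the true law. On this set $\Lambda_b$ is finite, because $P_i<1$ on $I(a,b)$, and it is nondecreasing in the outcomes. Lemma 2 and monotone coupling give

$$\Pr(\hat\theta\ge m)\le P(\exists b\ge m:\ \Lambda_b\ge1).$$

If $\mathcal A(a,b)=0$, then some $i$ has $P_i=0$ and $Q_i^b=1$. In that case $\Lambda_b=0$ almost surely, and $b$ can be discarded.

For the remaining $b$, the variable $Z_b=\sqrt{\Lambda_b}/\mathcal A(a,b)$ is the density with respect to $P$ of the product measure with parameters $\sqrt{P_iQ_i^b}/\operatorname{aff}(P_i,Q_i^b)$. These parameters are at least $P_i$ and are nondecreasing in $b$. Since $\Lambda_b\ge1$ implies $Z_b\ge1/\mathcal A(a,m)$, Lemma 1 gives the first claim.

The second claim follows in the same way from the lower bound in Lemma 2, after replacing $\pi$, $s_i$ and $p_i(u)$ by $1-\pi$, $1-s_i$ and $1-p_i(1-u)$. Ties are covered because we bounded the event $\Lambda_b\ge1$. ∎
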